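\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\newcommand{\bbF}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\Err}{\mathrm{Err}}
\allowdisplaybreaks

\begin{document}
\title{Exponential Size Bounds for Coded Caching\\ with Linear Placement and Many Files\\ near the Maddah-Ali--Niesen Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The coded caching scheme of Maddah-Ali and Niesen for $K$ users, $N$ files and caches of $M$ files splits each file into $\binom Kt$ subfiles, where $t=KM/N$ is an integer. At a slightly higher rate, storing linear combinations in the caches is known to reduce this number exponentially. We prove that exponential size is unavoidable at and very near the original rate, for linear placement over any finite field and any zero-error delivery code, linear or not. If $N\ge K$ and each user applies one linear map to every file, the original rate requires all $\binom Kt$ subfiles. If the placement is an arbitrary linear map, the excess rate is at most $\Delta$, and $\Delta+1/N$ is at most a small constant times $1/(K^2\log K)$, the library must contain $\Omega\big(\binom Kt^{1/2}\big)$ bits. For fixed $M/N$, $N\ge K$ and linear placements that do not mix files, polynomial file size forces an excess rate of $\Omega(1/(K\log K))$. These bounds stop short of the excess rate $\Theta(1/K)$ of the scheme of Tang and Ramamoorthy.
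\end{abstract}

\section{Introduction}
Content delivery networks lower their peak traffic by storing data near the users ahead of time. Maddah-Ali and Niesen \cite{MN} showed that the savings are far greater when the server sends coded signals that serve many users at once. Suppose that there are $N$ files and $K$ users, that each user stores the equivalent of $M$ files, and that $t=KM/N$ is an integer. Their scheme has rate
\[
R^{MN}=\frac{K-t}{t+1},
\]
which is optimal under uncoded placement when $N\ge K$ \cite{WTP,YMA}. It needs $\binom Kt$ subfiles per file, so it applies only to enormous files.

Tang and Ramamoorthy \cite{TR}, and independently Yan et al.\ \cite{Yan}, reduced this subpacketization level by accepting a higher rate. For $K=qk$ and $M/N=1/q$ they use $q^{k-1}$ subfiles at rate $q-1=(1+1/k)R^{MN}$. Reference \cite{TR} asks whether sub-exponential levels are possible. Cheng et al.\ \cite{CLTW} later reached $q^{K/(q+1)}$ at the same rate by caching linear combinations of subfiles. Coded placement can therefore save an exponential factor. This raises a basic question about the tradeoff in \cite{TR}: with coded placement, does any rate have to be given up at all?

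The lower bounds that we know of all assume uncoded placement. The level $\binom Kt$ is necessary at rate $R^{MN}$ for regular placement delivery arrays \cite{Yan} and, when $N\ge K$, for symmetric uncoded schemes \cite{DSX}. Other bounds treat random placement with clique cover delivery \cite{Shan} or one-shot delivery \cite{SZG,CHWW}. For one-shot schemes with $M/N=1/2$ and rate $1$, an exponential bound follows from results on induced matchings \cite{FHS,Jin}. The closest result for coded storage is the exponential bound of Alrabiah and Guruswami for minimum storage regenerating codes \cite{AG}. Such codes yield particular caching schemes \cite{CLTW}, but that bound relies on exactly invariant subspaces, which a general caching scheme need not provide.

In this work we prove exponential bounds for linear placement with no restriction on the delivery code. From the kernels of the caches we build a random subspace by a recursion that tosses exponentially many coins. A rate near $R^{MN}$ forces this subspace to retain a constant fraction of the information in the coins. A small library does not have enough subspaces for that. The idea of controlling a submodular function along a random recursion is due to Razborov \cite{Raz}, who used it for Boolean functions.

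\subsection{Main contributions}
All results assume exact decoding and integer $t$.
\begin{itemize}
\item If $N\ge K$ and each user applies the same linear map to every file, the least subpacketization level at rate $R^{MN}$ is exactly $\binom Kt$ (Theorem \ref{thm:exact}).
\item Every linear placement, including those that mix files, needs a library of $\Omega\big(\binom Kt^{1/2}\big)$ bits if the excess rate and $1/N$ are at most a small constant times $1/(K^2\log K)$ (Theorem \ref{thm:sqrt}).
\item For fixed $M/N$ we give a bound for larger excess rates (Theorem \ref{thm:trade}). For linear placements that do not mix files and $N\ge K$, it shows that polynomial file size costs at least the excess rate of \cite{TR}, up to a factor $O(\log K)$ (Corollary \ref{cor}).
\end{itemize}

Section \ref{sec:model} gives the model and states the results, which are proved in Section \ref{sec:main}. Section \ref{sec:comp} compares them with known schemes, and Section \ref{sec:conc} lists what remains open.

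\section{Problem Formulation and Preliminaries}
\label{sec:model}
A server holds files $W_1,\dots,W_N\in\bbF^{F_s}$, where $\bbF$ is a finite field and $N\ge2$. The subpacketization level is $F_s$, and a file has $F=F_s\log_2|\bbF|$ bits. The library $W=(W_1,\dots,W_N)$ lies in $\calU=\bbF^{NF_s}$. Throughout, $p=M/N$ and $t=Kp\in\{1,\dots,K-1\}$.

\begin{definition}
In a \emph{linear placement}, each user stores the value of a linear map of rank at most $MF_s$ on $\calU$. The placement is \emph{file-wise} if each stored symbol depends on only one file. It is \emph{identical} if, in addition, each user applies the same map to all files.
\end{definition}

Uncoded placements are file-wise. Those of \cite{MN,TR,Yan,CLTW} are identical. For demands $d\in[N]^K$, the server broadcasts an arbitrary function $X_d$ of $W$. For every $W$ and $d$, user $j$ must recover $W_{d_j}$ from $X_d$ and its cache. The rate is at most $R$ if each $X_d$ takes at most $2^{RF}$ values.

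\begin{theorem}\label{thm:exact}
Let $N\ge K$. A scheme with identical linear placement and rate at most $R^{MN}$ has $F_s\ge\binom Kt$.
\end{theorem}

\begin{theorem}\label{thm:sqrt}
Consider a scheme with linear placement and rate at most $R^{MN}+\Delta$, where $\Delta\ge0$. If
\[
\Delta+\frac1N\le\epsilon_K:=\frac1{32(K+1)^2(4+\ln K)},
\]
then $(NF)^2\ge\frac1{12}\binom Kt$.
\end{theorem}

\begin{theorem}\label{thm:trade}
For each $p$ there is $c>0$ such that every scheme with linear placement and rate at most $R^{MN}+\Delta$, $\Delta\ge0$, satisfies
\[
\log_2(NF)\ge c\,\min\Big\{K,\ \frac1{K(\Delta+1/N)}\Big\}.
\]
\end{theorem}

The last two theorems bound the size of the library. For file-wise placements they bound the size of one file, as we show in the Appendix.

\begin{corollary}\label{cor}
Let $N\ge K$. Consider a scheme with file-wise linear placement and rate at most $R^{MN}+\Delta$, $\Delta\ge0$.
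\begin{enumerate}
\item If $\Delta=0$, then $F_s\ge\frac1K\binom Kt$.
\item If $\Delta\le\epsilon_K/2$, then $F\ge\big(\frac1{12}\binom Kt\big)^{1/2}/(K\lceil2/\epsilon_K\rceil)$.
\item Always, $\log_2(K^3F)\ge\frac c2\min\{K,1/(K\Delta)\}$, with $c$ as in Theorem \ref{thm:trade}.
\end{enumerate}
\end{corollary}

For subspaces $G,G'$ of $\calU$, define
\[
\|G\|=\frac{\dim G}{NF_s},\qquad D(G,G')=\|G+G'\|-\|G\cap G'\|.
\]
A function $f$ on subspaces is \emph{submodular} if $f(G+G')+f(G\cap G')\le f(G)+f(G')$. The function $\|\cdot\|$ satisfies this with equality.

Let $V_j$ be the kernel of the caching map of user $j$, and let $p_j=1-\|V_j\|$. Our proofs use the memory constraint only in the form $\sum_jp_j\le t$. Number the users so that $p_1\ge\dots\ge p_K$. Then
\begin{equation}\label{eq:sorted}
p_n\le\frac tn,\qquad\sum_{n=1}^Knp_n\le\frac{t(K+1)}2.
\end{equation}

\section{Lower Bounds for Linear Placement}
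\label{sec:main}
Fix a scheme with rate at most $R=R^{MN}+\Delta$, where $\Delta\ge0$.

\subsection{A potential function}
Let $W$ and the demands be independent and uniform. We reveal the demands in the order $d_K,d_{K-1},\dots,d_1$. At \emph{stage} $n$, the demands $d_{n+1},\dots,d_K$ are known, and $\E_n$ denotes the average over $d_n$ with these fixed. Writing $W+G$ for the coset of $G$ that contains $W$, define
\begin{align*}
f_n(G)&=\tfrac1F\,\E\big[H(X_d\mid W+G)\,\big|\,d_{n+1},\dots,d_K\big],\\
V_n^*&=\{W\in V_n:W_{d_n}=0\},\\
v_n(G)&=\E_n\|G\cap V_n^*\|,\\
\mu_n(G)&=f_n(G)-\E_nf_{n-1}(G\cap V_n^*)-v_n(G).
\end{align*}
The entropy is in bits and is computed for fixed $d$. Since $V_n^*$ has codimension at most $F_s$ in $V_n$,
\begin{equation}\label{eq:close}
\big|\|G\cap V_n^*\|-v_n(G)\big|\le\tfrac1N,\quad\|G\|-v_n(G)\le p_n+\tfrac1N.
\end{equation}
The two claims in this subsection are proved in the Appendix.

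\begin{claim}\label{cl:f}
The function $f_n$ is submodular, with $f_n(0)=0$ and $0\le f_n\le R$. Also, $\E_nf_{n-1}(G)=f_n(G)$ and $\mu_n(G)\ge0$ for every $G$.
\end{claim}

For a real number $z>0$, called a \emph{level}, define the \emph{cost} and the \emph{bias} of $G$ by
\begin{align*}
c_{n,z}(G)&=zf_n(G)-(n+1-z)\|G\|,\\
b_{n,z}(G)&=(n+1-z)\|G\|-nv_n(G).
\end{align*}

\begin{lemma}\label{lem:step}
For subspaces $A\subseteq B$ and $n\ge1$,
\begin{multline*}
\E_nc_{n-1,z}\big(A+(B\cap V_n^*)\big)\le c_{n,z}(B)+b_{n,z}(B)\\
-z\mu_n(B)-b_{n,z+1}(A)+z\mu_n(A).
\end{multline*}
\end{lemma}
\begin{proof}
Let $J=A+(B\cap V_n^*)$. The two summands intersect in $A\cap V_n^*$. Hence $\E_n\|J\|=\|A\|+v_n(B)-v_n(A)$, and submodularity gives
\begin{multline*}
\E_nf_{n-1}(J)\le f_n(A)+[f_n(B)-\mu_n(B)-v_n(B)]\\
-[f_n(A)-\mu_n(A)-v_n(A)].
\end{multline*}
Multiplying by $z$ and subtracting $(n-z)\E_n\|J\|$ yields the bound
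\[
zf_n(B)-nv_n(B)-z\mu_n(B)-b_{n,z+1}(A)+z\mu_n(A).
\]
Its first two terms equal $c_{n,z}(B)+b_{n,z}(B)$.
\end{proof}

Fix an \emph{offset} $a\in(0,1]$. Unless stated otherwise, sums over $z$ run over the levels $a,a+1,a+2,\dots$. Put $\beta_n=n(p_n+1/N)+1-a$. By \eqref{eq:close}, $b_{n,a}\le\beta_n$. Therefore, for any subspaces $G_z$ that vanish for large $z$, telescoping gives
\begin{multline}\label{eq:tele}
\sum_z\big[b_{n,z}(G_z)-z\mu_n(G_z)-b_{n,z+1}(G_{z+1})\\
+z\mu_n(G_{z+1})\big]\le\beta_n-\sum_z\min(z,1)\mu_n(G_z).
\end{multline}

Let $c^*_{n,z}=\min_Gc_{n,z}(G)$. This is zero for $z\ge n+1$. Our potential is $\Phi_n=\sum_zc^*_{n,z}$. The next claim is a standard property of submodular minimization, cf.\ \cite{Fuj}.

\begin{claim}\label{cl:nest}
The function $c_{n,z}$ has a largest minimizer $Y_{n,z}$, and $Y_{n,z'}\subseteq Y_{n,z}$ for all real $z'>z>0$.
\end{claim}

Apply Lemma \ref{lem:step} with $A=Y_{n,z+1}$ and $B=Y_{n,z}$, and sum over $z$. By \eqref{eq:tele},
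\[
\delta_n:=\Phi_n+\beta_n-\E_n\Phi_{n-1}\ge0.
\]
These quantities have a small sum when $\Delta$ and $1/N$ are small. Indeed, $c_{K,z}(\calU)\le z(R+1)-(K+1)$ and $R+1=\frac{K+1}{t+1}+\Delta$. Summing over the first $t$ levels and using \eqref{eq:sorted}, we obtain
\begin{multline}\label{eq:budget}
\sum_{z<a+t}c_{K,z}(\calU)+\sum_{n=1}^K\beta_n\\
\le\binom{t+1}2\Delta+\binom{K+1}2\frac1N+(1-a)R^{MN}.
\end{multline}
The first sum is at least $\Phi_K$. Also $\Phi_0\ge-(1-a)$. Hence
\begin{equation}\label{eq:delta}
\sum_{n=1}^K\E\delta_n\le K^2(\Delta+1/N)+R^{MN}+1.
\end{equation}

\subsection{Construction of many subspaces}
Fix a stage $n_0$, the demands known at that stage, and a number of steps $m\le n_0$. Suppose that we are given subspaces $G_z^-$ and $G_z^+$, zero for large $z$, such that
\begin{equation}\label{eq:window}
G_{z+1}^+\subseteq G_z^-\subseteq G_z^+.
\end{equation}
Let $G_{n_0,z}$ be $G_z^-$ or $G_z^+$ according to a fair coin. For $n_0-m<n\le n_0$, set
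\begin{equation}\label{eq:rec}
G_{n-1,z}=A+(B\cap V_n^*),
\end{equation}
where $A$ is a copy of $G_{n,z+1}$ and $B$ is a copy of $G_{n,z}$. The two copies use the same demands and independent coins.

Thus $G_{n,z}$ is computed by a binary tree with one coin at each leaf. A node that computes a copy of $G_{n,z}$ has \emph{state} $(n,z)$. Let $G^-_{n,z}$ and $G^+_{n,z}$ be its values when all coins show $-$ and when all show $+$, respectively. Since \eqref{eq:rec} is monotone, $G_{n,z}$ lies between them, and \eqref{eq:window} holds at every stage. In particular, $A\subseteq B$ in \eqref{eq:rec}.

\begin{example}
Take the placement of \cite{MN} with $K=3$ and $t=1$. Look at one unrequested file with basis $e_1,e_2,e_3$. There $V_j$ is spanned by the $e_i$ with $i\ne j$. Let $G_{3,1}$ be the whole space, let $G_{3,2}$ be zero or the whole space, and let $G_{3,z}=0$ for $z\ge3$. A question mark below denotes a term that is present or absent according to its own coin. Then
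\begin{align*}
G_{2,2}&=\langle e_1,e_2\rangle^?,&G_{2,1}&=\langle e_1,e_2\rangle+\langle e_3\rangle^?,\\
G_{1,2}&=\langle e_1\rangle^?,&G_{1,1}&=\langle e_1\rangle+\langle e_2\rangle^?+\langle e_3\rangle^?,
\end{align*}
and $G_{0,1}=\langle e_1\rangle^?+\langle e_2\rangle^?+\langle e_3\rangle^?$. The output records one coin for each subfile.
\end{example}

For a general linear placement there need not be a basis adapted to all the $V_j$. We show that the behavior in the example nevertheless persists approximately.

Consider the walk that moves from state $(n,z)$ to $(n-1,z-1)$ with probability $(z-1)/n$, and to $(n-1,z)$ otherwise. Let $\calZ$ be a finite set of starting levels at stage $n_0$. A state is \emph{live} if the walk can reach it from one of them in at most $m$ steps. We require that $1\le z\le n+1$ in every live state, so that these numbers are probabilities.

Take one tree for each live state at stage $n_0-m$, and let $\xi$ denote all their coins. A path $\pi$ of $m$ steps from $(n_0,z)$, $z\in\calZ$, identifies one leaf of these trees. Let $\xi_\pi$ be its coin, and set
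\[
w_\pi=\Pr(\pi)\,D(G_z^-,G_z^+),\quad\omega=\sum_\pi w_\pi,\quad w^*=\max_\pi w_\pi.
\]
With sums over $n$ restricted to $n_0-m<n\le n_0$, define
\begin{align*}
x_n&=\sum_z\E\big[c_{n,z}(G_{n,z})-c^*_{n,z}\big],\qquad\Gamma=x_{n_0}+\sum_n\E\delta_n,\\
\epsilon&=4\Gamma\Big(1+\sum_n\frac1n\Big)+\frac{4m(K+1)}N.
\end{align*}
Here the expectations are over the coins and the demands not yet known at stage $n_0$.

\begin{lemma}\label{lem:dist}
There is a function $\Err(\xi)\ge0$, depending also on the demands, with $\E\,\Err\le\epsilon$ and the following property. For all demands and all coin sequences $\xi,\xi'$,
\[
\sum_{\text{roots}}D\big(G(\xi),G(\xi')\big)\ge\sum_{\pi:\,\xi_\pi\ne\xi'_\pi}w_\pi-\Err(\xi)-\Err(\xi').
\]
\end{lemma}
\begin{proof}
We first bound three nonnegative error terms on average. Let $\gamma_{n,z}$ be the average of $z\mu_n(G_{n,z+1})-b_{n,z+1}(G_{n,z+1})$ over the coins only. On subspaces containing $G^-_{n,z}$, define
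\begin{align*}
r_{n,z}&=c_{n,z}-c^*_{n,z},\\
s_{n,z}&=c_{n,z}+b_{n,z}-z\mu_n+\gamma_{n,z}-\E_nc^*_{n-1,z},\\
e_{n,z}&=r_{n,z}+s_{n,z}+z\mu_n.
\end{align*}
Clearly $r_{n,z}\ge0$. Lemma \ref{lem:step}, averaged over $A=G_{n,z+1}$, gives $s_{n,z}\ge0$. Put
\[
y_n=\sum_z\E s_{n,z}(G_{n,z}),\quad u_n=\sum_z\min(z,1)\E\mu_n(G_{n,z}).
\]
Lemma \ref{lem:step} and \eqref{eq:tele} give, respectively,
\[
x_{n-1}\le y_n\quad\text{and}\quad y_n\le x_n+\E\delta_n-u_n.
\]
All these quantities are nonnegative. Hence
\begin{equation}\label{eq:small}
x_n\le\Gamma,\qquad y_n\le\Gamma,\qquad\sum_nu_n\le\Gamma.
\end{equation}

Next, let $G,G'$ be two values of a node in state $(n,z)$, and let $Y$ be $G\cap G'$ or $G+G'$. The function $b_{n,z}$ differs from $s_{n,z}+z\mu_n-r_{n,z}$ by a constant. As $r_{n,z}$ is nonnegative and submodular, $r_{n,z}(Y)\le r_{n,z}(G)+r_{n,z}(G')$. Since $s_{n,z}(Y)$ and $\mu_n(Y)$ are nonnegative, it follows that
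\begin{equation}\label{eq:bias}
b_{n,z}(G)+b_{n,z}(G')-2b_{n,z}(Y)\le e_{n,z}(G)+e_{n,z}(G').
\end{equation}
Define the error of this node to be $\phi(G)=e_{n,z}(G)/n+2/N$.

Now consider one step of \eqref{eq:rec}. Write $V=V_n^*$, $J=A+(B\cap V)$ and $J'=A'+(B'\cap V)$. Then $J\cap V=B\cap V$ and $J+V=A+V$, and likewise for $J'$. In the identity $D(J,J')=2\|J+J'\|-\|J\|-\|J'\|$, expand each term by $\|Y\|=\|Y\cap V\|+\|Y+V\|-\|V\|$. Since $(J+J')\cap V$ contains $(J\cap V)+(J'\cap V)$, we get
\[
D(J,J')\ge D(B\cap V,B'\cap V)+D(A+V,A'+V).
\]
The first term on the right is $\|B\cap V\|+\|B'\cap V\|-2\|B\cap B'\cap V\|$. Use \eqref{eq:close}, the identity $nv_n=(n+1-z)\|\cdot\|-b_{n,z}$, and \eqref{eq:bias} with $Y=B\cap B'$. The second term is $2g(A+A')-g(A)-g(A')$, where $g(Y)=\|Y\|-\|Y\cap V\|$. Use \eqref{eq:close}, the identity $n(\|\cdot\|-v_n)=z\|\cdot\|+b_{n,z+1}$, and \eqref{eq:bias} with $Y=A+A'$. Together these give
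\begin{multline}\label{eq:node}
D(J,J')\ge\Big[\tfrac{n+1-z}nD(B,B')-\phi(B)-\phi(B')\Big]_+\\
+\Big[\tfrac znD(A,A')-\phi(A)-\phi(A')\Big]_+,
\end{multline}
where $[x]_+=\max(x,0)$. The two coefficients are the probabilities that the walk moves to $(n-1,z)$ from $(n,z)$ and from $(n,z+1)$.

Finally, apply \eqref{eq:node} repeatedly from the roots down, dropping the bracket of any child whose state is not live. The distance at a retained node receives as its weight the probability of the path from that node to its root. For each live state these weights sum to one. The leaves contribute the sum of $w_\pi$ over the paths with $\xi_\pi\ne\xi'_\pi$.

Let $\Err(\xi)$ collect the terms $\phi$ that are evaluated at $\xi$. Each of them carries the weight of its parent node. The parents of nodes in a given state lie in at most two states, so their total weight is at most $2$. Live states have $1\le z\le n+1$, and therefore
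\[
\E\,\Err\le2\sum_n\Big[\frac{x_n+y_n+(n+1)u_n}n+\frac{2(K+1)}N\Big].
\]
By \eqref{eq:small}, this is at most $\epsilon$.
\end{proof}

\begin{lemma}\label{lem:count}
Suppose that there are $h$ roots, $\omega>0$ and $\epsilon\le\omega/16$. Then $h(NF)^2\ge\omega/(12w^*)$.
\end{lemma}
\begin{proof}
Fix demands for which the average of $\Err$ over the coins is at most $\epsilon$. Call $\xi$ good if $\Err(\xi)\le\omega/8$. At least half of all sequences are good.

If two good sequences $\xi,\xi'$ give the same subspaces at all roots, then Lemma \ref{lem:dist} gives $\sum_{\pi:\,\xi_\pi\ne\xi'_\pi}w_\pi\le\omega/4$. For fixed $\xi'$ and random $\xi$, this sum has mean $\omega/2$. By Hoeffding's inequality, the event has probability at most $\exp(-\omega/(8w^*))$.

Every subspace of $\calU$ is the row space of a square matrix of order $NF_s$, so there are at most $2^{(NF)^2}$ subspaces. Thus
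\[
\tfrac12\le2^{h(NF)^2}\exp(-\omega/(8w^*)).
\]
The result follows because $h(NF)^2\ge1$ and $16\ln2<12$.
\end{proof}

\subsection{Proofs of the theorems}
\begin{proof}[Proof of Theorem \ref{thm:sqrt}]
Take $a=1$, $n_0=m=K$ and $\calZ=\{t+1\}$. Let $G_z^-=\calU$ for $z\le t$ and $G_z^+=\calU$ for $z\le t+1$. Let all other starting subspaces be zero.

The walk describes drawing without replacement from $K$ balls of which $t$ are marked, with $z-1$ marked balls remaining. It has $\binom Kt$ equally likely paths, all ending at $(0,1)$. So $h=1$, $\omega=1$ and $w^*=1/\binom Kt$.

Since $\Phi_0=0$, we have $\Gamma=\sum_z\E c_{K,z}(G_{K,z})+\sum_n\beta_n$. Level $t+1$ contributes at most $(t+1)\Delta/2$. By \eqref{eq:budget}, $\Gamma\le\frac12(K+1)^2(\Delta+1/N)$, and so
\begin{equation}\label{eq:eps}
\epsilon\le2(K+1)^2(4+\ln K)(\Delta+1/N).
\end{equation}
This is at most $1/16$ by hypothesis. Lemma \ref{lem:count} completes the proof.
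\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exact}]
The same per-file caching maps work for any number $N'$ of files. To deliver, put copies of the $K$ requested files in $K$ positions of a library of $N$ files, fill the other positions with zeros, and use the original code. Each user knows its cache for that library.

Run the construction of the previous proof with $N'$ files. Every subspace in it is a direct sum of subspaces of the individual files. On each unrequested file, the root has the same component $\tilde G(\xi)\subseteq\bbF^{F_s}$. This component depends neither on $N'$ nor on the demands.

By \eqref{eq:eps}, $\epsilon\to0$ as $N'\to\infty$. The number of coins stays fixed, so we can choose demands for which $\max_\xi\Err(\xi)\to0$. If $\tilde G(\xi)=\tilde G(\xi')$, the two roots are at distance at most $K/N'$. Lemma \ref{lem:dist} then forces $\xi_\pi=\xi'_\pi$ for all $\binom Kt$ paths.

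Now change these coins from $-$ to $+$, one at a time. Each change strictly enlarges $\tilde G(\xi)$. Hence $F_s\ge\binom Kt$.
\end{proof}

For larger $\Delta$, the error accumulated over all $K$ stages is too large. We use a short run of stages instead.

\begin{proof}[Proof of Theorem \ref{thm:trade}]
Let $\Lambda$ be the minimum in the statement. Implied constants depend only on $p$. Since $NF\ge2$, we may assume that $\Lambda$ exceeds any given constant. Then $N\ge K\Lambda\ge K+1$ and $R\le1/p$. We will choose a small constant $\eta$, with $1/\eta$ an integer, and then a smaller constant $c_1$. Set $m=\lfloor c_1\Lambda\rfloor$.

By \eqref{eq:delta}, $\sum_{n=1}^K\E\delta_n=O(K/\Lambda)$ for each offset $a\in\{\eta,2\eta,\dots,1\}$. The stages above $(1+p)K/2$ contain $\Omega(K/m)$ disjoint runs of $m$ consecutive stages. So there are a run $n_0-m<n\le n_0$ and values of $d_{n_0+1},\dots,d_K$ such that, conditionally on these values and for all these offsets,
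\begin{equation}\label{eq:run}
\sum_{n_0-m<n\le n_0}\E\delta_n=O(c_1/\eta).
\end{equation}

Write $Y_z=Y_{n_0,z}$ and $\rho(z)=(n_0+1)/z-1$. Then $Y_z$ minimizes $f_{n_0}-\rho(z)\|\cdot\|$. For $0<z\le n_0$, comparison with $\calU$ gives $\|Y_z\|\ge1-R/\rho(z)$. Comparison with $0$, together with $\mu_{n_0}\ge0$ and \eqref{eq:close}, gives
\[
\|Y_z\|-p_{n_0}-1/N\le f_{n_0}(Y_z)\le\rho(z).
\]
Let $\kappa=(1-p)/(4+4p)$, so that $p_{n_0}\le1-4\kappa$ by \eqref{eq:sorted}. For a small constant $\alpha>0$ depending only on $p$, we therefore have $\|Y_z\|\ge1-\kappa$ when $z\le\alpha n_0$, and $\|Y_z\|\le1-2\kappa$ when $z\ge(1-2\alpha)n_0$.

It follows that the distances $D(Y_z,Y_{z-\eta})$, summed over the multiples $z$ of $\eta$ in $[\alpha n_0,(1-\alpha)n_0]$, total at least $\kappa$. Choose an offset whose levels in this interval contribute at least $\kappa\eta$, and let $\calZ$ consist of those levels. Put $G_z^-=Y_z$ at all levels. Put $G_z^+=Y_{z-\eta}$ for $z\in\calZ$, and $G_z^+=Y_z$ otherwise. Claim \ref{cl:nest} gives \eqref{eq:window}, and $\omega\ge\kappa\eta$.

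For $z\in\calZ$, the minimality of $Y_{z-\eta}$ implies
\[
c_{n_0,z}(G_z^+)-c^*_{n_0,z}\le z\big(\rho(z-\eta)-\rho(z)\big)D(G_z^-,G_z^+).
\]
The coefficient equals $(n_0+1)\eta/(z-\eta)=O(\eta)$. Hence $x_{n_0}=O(\eta\omega)$. By \eqref{eq:run} and $mK/N\le c_1$, we obtain $\epsilon=O(\eta\omega+c_1/\eta)$. Choosing $\eta$ and then $c_1$ small enough makes $\epsilon\le\omega/16$ and $m\le\alpha n_0/4$.

All transition probabilities in live states now lie in $[\alpha/2,1-\alpha/2]$. In particular $1\le z\le n+1$ in these states, and $w^*\le\omega(1-\alpha/2)^m$. There are at most $K+1\le N$ roots. Lemma \ref{lem:count} gives $(NF)^3\ge(1-\alpha/2)^{-m}/12$, which proves the theorem.
\end{proof}

\section{Comparison with Existing Schemes}
\label{sec:comp}
Let $K=qk$, $M/N=1/q$ and $N\ge K$. By Theorem \ref{thm:exact}, the level $\binom{qk}k$ of \cite{MN} is optimal at rate $R^{MN}$ among identical linear placements. Within this class, the savings of \cite{TR,Yan,CLTW} could not have been obtained without raising the rate.

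For $q=2$, Corollary \ref{cor} requires files of $2^{K/2-O(\log K)}$ bits when $\Delta\le\epsilon_K/2$. The binary scheme of \cite{CLTW} uses files of $2^{K/3}$ bits and has $\Delta=2/(K+2)$. So the conclusion of Theorem \ref{thm:sqrt} does not extend to the rate of \cite{TR}.

Theorems \ref{thm:sqrt} and \ref{thm:trade} count bits. The next example shows that at rate $q-1$, counting subfiles says little once the delivery is unrestricted. It uses the kind of field that Tamo, Ye and Barg \cite{TYB} used to repair Reed--Solomon codes.

\begin{example}
Choose distinct primes $\ell_1,\dots,\ell_K\ge q$, and let $\bbF$ have degree $\prod_j\ell_j$ over $\bbF_2$. Let $\alpha_j\in\bbF$ have degree $\ell_j$. Let $\sigma_j$ be the automorphism of $\bbF$ that squares $\alpha_j$ and fixes the other $\alpha_i$.

View each file as a polynomial $P_i$ of degree less than $q$. User $j$ stores $P_i(\alpha_j)$ for every $i$. The server sends $\sum_i\sigma_i^s(P_{d_i})$ for $s=1,\dots,q-1$, where the automorphisms act on coefficients. User $j$ evaluates these polynomials at $\alpha_j$ and cancels the terms with $i\ne j$ using its cache. It then knows $P_{d_j}$ at the $q$ distinct points $\sigma_j^{-s}(\alpha_j)$, $0\le s<q$, and can decode.

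Thus rate $q-1$ is achieved with $F_s=q$, although the number of bits per file is super-exponential in $K$.
\end{example}

\section{Conclusions and Future Work}
\label{sec:conc}
We have shown that, for $N\ge K$ and fixed $M/N$, file-wise linear placement needs exponentially large files to come within $O(1/K^2)$ of the rate of \cite{MN}, whatever the delivery code. For linear placements that mix files, the same holds for the size of the library once $N\ge K^2$.

Several questions remain. Our bound becomes trivial at excess rate $\Theta(1/K)$, so we have not ruled out sub-exponential file size at the rate of \cite{TR}. We do not know whether the square root in the bound on $NF$ in Theorem \ref{thm:sqrt} can be removed. Nonlinear placement lies outside the reach of our method.

\appendix
\subsection*{Proof of Claim \ref{cl:f}}
Fix $d$ and write $Z_G=W+G$. The pair $(Z_G,Z_{G'})$ is equivalent to $Z_{G\cap G'}$, and each member of the pair determines $Z_{G+G'}$. So $H(X_d,Z_G)$ is submodular in $G$. Since $H(Z_G)=NF(1-\|G\|)$, so is $H(X_d\mid Z_G)$. The bounds on $f_n$ and the identity $\E_nf_{n-1}=f_n$ are immediate.

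Let $Y=G\cap V_n$. The coset $Z_Y$ determines $Z_G$ and the cache of user $n$. Together with $X_d$ it therefore determines $W_{d_n}$. The pair $(Z_Y,W_{d_n})$ is equivalent to $Z_{G\cap V_n^*}$. Hence
\begin{align*}
H(X_d\mid Z_G)&\ge H(X_d\mid Z_Y)\\
&=H(W_{d_n}\mid Z_Y)+H(X_d\mid Z_{G\cap V_n^*}).
\end{align*}
The average of $H(W_{d_n}\mid Z_Y)$ over $d_n$ is at least $\frac1NH(W\mid Z_Y)=F\|Y\|\ge Fv_n(G)$. Averaging over $d_1,\dots,d_n$ gives $\mu_n(G)\ge0$. \qed

\subsection*{Proof of Claim \ref{cl:nest}}
Put $g_z=c_{n,z}/z=f_n-\rho(z)\|\cdot\|$, where $\rho(z)=(n+1)/z-1$ decreases with $z$. Let $z\le z'$, and let $Y$ and $Y'$ minimize $g_z$ and $g_{z'}$, respectively. Then
\begin{align*}
g_z(Y+Y')-g_z(Y)&\le g_z(Y')-g_z(Y\cap Y')\\
&\le g_{z'}(Y')-g_{z'}(Y\cap Y')\le0.
\end{align*}
So $Y+Y'$ also minimizes $g_z$. The case $z=z'$ shows that a largest minimizer exists. The general case gives the inclusion. \qed

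\subsection*{Proof of Corollary \ref{cor}}
Select the $K$ files that occupy the least total cache space, and call them types $1,\dots,K$. Form a new system of $N'$ files, each made of $K$ parts of $F$ bits. Cache part $i$ of every file in the same way as type $i$. This placement is identical, has subpacketization level $KF_s$, and satisfies $\sum_jp_j\le t$.

Deliver in $K$ rounds. In round $r$, user $j$ receives part $j+r$ (modulo $K$) of its requested file. The parts delivered in one round have distinct types. The original code delivers them when the unselected files are set to zero. The rate is therefore at most $R^{MN}+\Delta$.

The three statements follow from Theorem \ref{thm:exact} with $N'=K$, Theorem \ref{thm:sqrt} with $N'=\lceil2/\epsilon_K\rceil$, and Theorem \ref{thm:trade} with $N'=K^2$, respectively. \qed

\end{document}
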